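# The exact minimax error of tangent space estimation for embeddings of large codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tangent space of an $m$-dimensional manifold in $\mathbb R^n$ is usually estimated by local PCA. Tyagi, Vural and Frossard showed that $O(\tau^{-2}m^2\log n)$ noiseless samples give error $\tau$ when their tangent projections are uniform in a cube of width $\nu\asymp n^{-1/2}m^{-1}\kappa^{-1}$. Here $\kappa$ bounds the curvature in each normal coordinate, and $\tau^2$ bounds the sum of the squared sines of the principal angles. We determine how far any estimator can improve on this. Put $N=m(m+3)/2$. Suppose that $m\to\infty$, that $n\ge N$, and that the number of samples satisfies $m+\log^2m\le K\le(1-c)N$ for a fixed $c>0$. Suppose also that the width is at most a constant multiple of theirs and that the third-order terms are sufficiently small. Then the minimax squared error is asymptotic to
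$$\frac{(n-m)\nu^2\kappa^2}{3}\cdot\frac{N-K}{K-m}.$$
The lower bound comes from an explicit quadratic embedding built from Hadamard matrices. In this range, PCA with mean subtraction is asymptotically optimal exactly when $K=o(m^2)$.

## 1. Introduction

Many methods for data on a manifold begin by estimating a tangent space from nearby samples. Curvature pulls these samples away from the tangent space, so the estimate is inexact even without noise. The error depends on the size of the neighborhood, the number of samples, the curvature and the two dimensions.

Tyagi, Vural and Frossard [1] gave sufficient sampling conditions for local PCA that are explicit in all these parameters, with an emphasis on large ambient dimension. Our purpose is to find the necessary conditions in the same model, for arbitrary estimators.

Several other upper bounds for local PCA are known. Singer and Wu [2] study its asymptotic error, and Little, Maggioni and Rosasco [3] study local covariance matrices across scales. Lim, Oberhauser and Nanda [4] give guarantees with explicit constants. The closest analysis to [1] is that of Kaslovsky and Meyer [5], who treat mean-centered PCA on noisy quadratic embeddings. None of these results limits what a different estimator could achieve.

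Higher-order fits can do better than PCA. Cheng and Chiu [6] obtain a second-order error from more than $\binom{m+1}{2}$ neighbors, with $m$ constant. Aamari and Levrard [7] prove minimax rates, up to logarithms, for $\mathcal C^k$ manifolds. Their constants depend on $m$ and their sample size tends to infinity with $m$ fixed. These rates therefore do not describe sample sizes that are polynomial in $m$, which are the subject of [1]. We know of no earlier minimax lower bound that is sharp in this regime.

We make three contributions, all for $m\to\infty$ and under the assumptions stated in Section 3.

* We construct a quadratic embedding on which every estimator has a quantifiable error (Theorem 1).
* We show that this lower bound is attained, including its constant, when $n\ge m(m+3)/2$ and the width is of the order used in [1] or smaller (Theorem 2).
* We compute the worst-case error of centered PCA, and show that omitting the centering, as in [1], costs a factor of order at least $m$ in squared error while that error is small (Theorem 3).

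Section 2 states the problem and Section 3 gives the results. Section 4 contains the analysis, with the longer proofs in the Appendix. Sections 5 and 6 discuss the results and their limits.

## 2. Problem Formulation

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The orthogonal projection onto $V$ is $\Pi_V$, and $\mathbf 1$ is the all-ones vector. We abbreviate
$$q=n-m,\qquad \ell=K-m,\qquad N=m(m+3)/2 .$$

All limits are taken as $m\to\infty$, and the other parameters may depend on $m$. We write $a\sim b$ if $a/b\to1$, and "w.h.p." for probability tending to one. The symbols $O_P$ and $o_P$ have their usual meaning, uniformly over the embeddings considered. The letters $C,c$ denote positive constants.

### 2.2. Framework

We use the model of [1], with the reference point $P$ at the origin. The samples are
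$$P_i=U\,(x_i,f(x_i)),\qquad x_1,\dots,x_K\ \text{ independent and uniform on }[-\nu,\nu]^m .$$
The matrix $U\in O(n)$ and the map $f=(f_1,\dots,f_q)$ are unknown, and
$$f_l(x)=\tfrac12x^T\mathcal A_lx+R_l(x),\qquad \|\mathcal A_l\|\le\kappa,\qquad |R_l(x)|\le C_s|x|^3, \tag{2.1}$$
with $\mathcal A_l$ symmetric. The embedding is *quadratic* if all $R_l$ vanish. Its components are then called *uncorrelated* if $D=\mathbb E f(x)f(x)^T$ is diagonal.

The tangent space $T$ is the column space of $UE$, where $E=[e_1\ \cdots\ e_m]$. If an estimate $\widehat T$ makes principal angles $\theta_1,\dots,\theta_m$ with $T$, its loss is
$$L=\sum_j\sin^2\theta_j=\|(I-\Pi_{\widehat T})UE\|_F^2=\tfrac12\|\Pi_{\widehat T}-\Pi_T\|_F^2 .$$
This is the quantity that [1] bounds by $\tau^2$. The subspace angle used there has $\cos^2\angle=\prod_j\cos^2\theta_j$, so $1-e^{-L}\le\sin^2\angle\le L$. In particular $\angle^2\sim L$ when $L\to0$.

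Define
$$s^2=\frac{(n-m)\nu^2\kappa^2}{3},\qquad \nu_0=\frac1\kappa\sqrt{\frac{60}{m(5m+4)(n-m)}} .$$
The number $\nu_0$ is the width bound of [1, Lemma 2] for general $D$. If $\nu=\gamma\nu_0$, then $s^2\sim4\gamma^2/m^2$.

### 2.3. Problem statement

An estimator is a possibly randomized function of the samples, and it may use $m,\nu,\kappa$ and $C_s$. Let $\tau_*^2$ be the infimum of the numbers $t$ for which some estimator has $\mathbb P(L\le t)\ge1/2$ for every $U$ and every $f$ satisfying (2.1). This *minimax error* is nonincreasing in $K$. We ask two questions.

* *Question 1:* How does $\tau_*$ depend on $m,n,\nu,\kappa$ and $K$?
* *Question 2:* How many samples are needed for error $\tau$ at the widths used in [1], and does PCA achieve this number?

## 3. Main results

### 3.1. A lower bound for all estimators

**Theorem 1 (Lower bound).** *Let $n_*=\min\{n,N\}$. Assume that $n\ge m\log^2m$, $K\ge m+\log^2m$ and $\limsup K/n_*<1$. Put*
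$$\rho=s^2\,\frac{N}{K-m}\Big(1-\frac K{n_*}\Big).$$
*For every width $\nu$ there is a quadratic map $f$ satisfying (2.1) with the following property. For every estimator, even one that knows $f$ and $x_1,\dots,x_K$, there is a $U$ for which*
$$L\ge(1-o(1))\min\{\rho,1\}\quad\text{w.h.p.}$$
*If $n\le N$, the components of $f$ are uncorrelated.*

**Interpretation of Theorem 1.** Let $n\ge N$ and fix $\tau<1$. For sample sizes in this range, error $\tau$ is possible only if
$$\nu\le(1+o(1))\,\frac{\tau}{\kappa}\sqrt{\frac{3(K-m)}{(n-m)(N-K)}} .$$
Thus no change of method removes the factor $n^{-1/2}\kappa^{-1}$ from the width found in [1].

### 3.2. Sharpness of the bound

For upper bounds we assume
$$C_s\,\nu\,m^2\le\kappa. \tag{3.1}$$
Quadratic embeddings satisfy this with $C_s=0$. At $\nu=\gamma\nu_0$ it holds whenever $n-m\ge12\gamma^2m^2C_s^2/\kappa^4$, so it holds in the large-$n$ regime of [1].

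**Theorem 2 (Exact minimax error).** *Assume (3.1), $n\ge N$, $K\ge m+\log^2m$, $\limsup K/N<1$ and $\nu=O(\nu_0)$. Then*
$$\tau_*^2\sim\frac{(n-m)\nu^2\kappa^2}{3}\cdot\frac{N-K}{K-m}. \tag{3.2}$$
*If $K=o(m^2)$, the condition on $\nu$ can be relaxed to $s^2mK/(K-m)\to0$. The level $1/2$ in the definition of $\tau_*$ can be replaced by any fixed level in $(0,1)$.*

**Interpretation of Theorem 2.** The denominator $K-m$ counts the samples left after fitting a linear function. The numerator $N-K$ is the dimension of the space of polynomials of degree at most two that vanish at $0,x_1,\dots,x_K$. It measures how much of the curvature the samples leave undetermined.

*Centered PCA* returns the span of the top $m$ eigenvectors of $\sum_i(P_i-\bar P)(P_i-\bar P)^T$, where $\bar P$ is the sample mean. The estimator of [1] is *uncentered PCA*, which uses $\sum_iP_iP_i^T$.

**Theorem 3 (Local PCA).** *Let $n>m$ and $m+\log^2m\le K\le m^2$.*

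*(i) Assume (3.1) and $s^2mK/(K-m)\to0$. Then centered PCA satisfies*
$$L\le(1+o_P(1))\,\frac{s^2m^2}{2(K-m)},$$
*and equality holds for some quadratic embedding.*

*(ii) On the paraboloid $f_l(x)=\kappa|x|^2/2$, at any width, uncentered PCA satisfies*
$$\tan^2\angle\ge(1-o_P(1))\,\frac{s^2m^3}{4(K-m)} .$$

Table 1 collects these results. Under the assumptions of Theorem 2, centered PCA is asymptotically minimax if and only if $K/N\to0$.

| Estimator | Worst-case squared error |
|---|---|
| Uncentered PCA, guarantee of [1] where it applies | $O(m^2\log n/K)$ |
| Uncentered PCA, lower bound on $\tan^2\angle$ | $\gamma^2m/(K-m)$ |
| Centered PCA | $2\gamma^2/(K-m)$ |
| Best estimator | $2\gamma^2(1-K/N)/(K-m)$ |

*Table 1. Leading terms at $\nu=\gamma\nu_0$ with $\gamma$ fixed, under the assumptions of Theorem 2.*

**Corollary 1 (Sample size).** *Fix $\gamma>0$.*

*(i) Let $\nu=\gamma\nu_0$ and $n\ge N$, and assume (3.1). If $\tau\log m\to0$ and $\liminf m\tau>0$, then the least $K$ with $\tau_*\le\tau$ satisfies*
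$$K-m\sim\Big(\frac{\tau^2}{2\gamma^2}+\frac2{m^2}\Big)^{-1}.$$

*(ii) Let $\nu=\gamma\sqrt{n-m}\,\nu_0$ and $m\log^2m\le n\le N$, and fix $\tau\in(0,1)$. An estimator that has $L\le\tau^2$ with probability at least $1/2$ on all uncorrelated quadratic embeddings needs*
$$K\ge(1-o(1))\,\frac{2\gamma^2}{2\gamma^2+\tau^2}\,n .$$

*Proof.* In (i), formula (3.2) reads $\tau_*^2\sim2\gamma^2(1/\ell-2/m^2)$. In (ii), Theorem 1 applies with $\rho\sim2\gamma^2(n-K)/(K-m)$. In each case, evaluate at $1\pm\epsilon$ times the claimed value and use monotonicity in $K$. ∎

**Remark 1.** Part (i) replaces the sufficient condition $K=O(\tau^{-2}m^2\log n)$ of [1] by a necessary and sufficient one. Part (ii) concerns the larger width that [1] allows for uncorrelated components, at a cost of $O(mn\tau^{-2}\log n)$ samples. It shows that a factor $n$ in this cost is unavoidable. The range $n\le N$ is the natural one, since at most $m(m+1)/2$ nonzero quadratic forms can be uncorrelated.

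## 4. Analysis

### 4.1. Framework for the analysis

Divide all lengths by $\nu/\sqrt3$, keeping the names $P_i$ and $f$. The tangent coordinates $\xi_i$ are now uniform on $[-\sqrt3,\sqrt3]^m$ and have identity covariance. Moreover
$$f_l(\xi)=\tfrac12\xi^TA_l\xi+r_l(\xi),\qquad\|A_l\|\le s/\sqrt q,$$
and (3.1) gives $|r(\xi)|\le3s/\sqrt m$. Let $X\in\mathbb R^{K\times m}$ and $F\in\mathbb R^{K\times q}$ have rows $\xi_i$ and $f(\xi_i)$, and put $M=X^TX$. We use three elementary facts.

**(F1) Concentration.** If $\phi\ge0$ is $a$-Lipschitz and $\xi$ is uniform on $[-\sqrt3,\sqrt3]^d$, then
$$|\phi(\xi)-(\mathbb E\phi^2)^{1/2}|\le Ca\sqrt{\log m}$$
with probability at least $1-m^{-10}$. This follows from Gaussian concentration, because the uniform law is a Lipschitz image of the Gaussian law [8, Section 5.2]. Note that $\xi\mapsto\xi\xi^T$ is $2\sqrt{3m}$-Lipschitz on the $m$-dimensional cube.

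**(F2) Moments.** A vector $y$ of polynomials of degree at most two in $\xi$ satisfies $\mathbb E|y|^4\le C(\mathbb E|y|^2)^2$, by hypercontractivity and Minkowski's inequality.

**(F3) Signs.** Let $\mathcal F$ be generated by the matrices $\xi_i\xi_i^T$. Given $\mathcal F$, each $\xi_i$ is determined up to a sign $\varepsilon_i$, and these signs are independent and uniform. The matrix $M$ and all even functions of the $\xi_i$ are $\mathcal F$-measurable. If $(c_{ij})$ is symmetric and $\mathcal F$-measurable, then $\sum\varepsilon_i\varepsilon_jc_{ij}$ has conditional mean $\sum_ic_{ii}$ and conditional variance $2\sum_{i\ne j}c_{ij}^2$.

Put $\eta=K/(m\ell)=1/m+1/\ell$. Then $\eta\log m\to0$ when $\ell\ge\log^2m$.

**Lemma 1.** *Let $m+\log^2m\le K\le m^2$, and let $w_i$ be the rows of $W=XM^{-1}$. W.h.p., uniformly in $i$,*
$$\|M^{-1}\|\le\frac{CK}{\ell^2}=C\eta\,\frac m\ell,\qquad \operatorname{tr}M^{-1}\sim\frac m\ell,\qquad 1-\xi_i^TM^{-1}\xi_i\sim\frac\ell K,\qquad|w_i|^2\sim\frac m{K\ell}.$$

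The proof is in Appendix A.1.

### 4.2. Lower bound for quadratic embeddings

We first show that an estimator gains almost nothing by leaving the span of the samples. Random rotations are a classical way to confine a method to the span of its observations; see Nemirovski and Yudin [9].

**Lemma 2.** *Fix $f$ and $\xi_1,\dots,\xi_K$, with $K<n$. Let $V$ be the span of the vectors $(\xi_i,f(\xi_i))$ and put $B=(I-\Pi_V)E$. If $U$ is Haar distributed, then every estimator satisfies, for all $\epsilon>0$,*
$$\mathbb P\big(L<(1-\epsilon)\|B\|_F^2\big)\le\frac{m+1}{\epsilon(n-K)} .$$

*Proof.* Let $O$ be an independent Haar element of the group of orthogonal maps that fix $V$ pointwise. Then $UO$ is Haar distributed and produces the same samples as $U$. Condition on $U$ and on the randomness of the estimator. The projection $\Pi=U^T\Pi_{\widehat T}U$, of rank $m$, is then fixed.

Write $(I-\Pi)\Pi_VE=uY$ with $u\ge0$ and $\|Y\|_F=1$. The loss for $UO$ is
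$$\|(I-\Pi)(\Pi_VE+OB)\|_F^2=u^2+2u\langle Y,OB\rangle+\|B\|_F^2-\|\Pi OB\|_F^2 .$$
This is at least $\|B\|_F^2-\langle Y,OB\rangle^2-\|\Pi OB\|_F^2$. Since $\dim V^\perp\ge n-K$, the two subtracted terms have means at most $\|B\|_F^2/(n-K)$ and $m\|B\|_F^2/(n-K)$. Markov's inequality finishes the proof. ∎

We next construct an embedding that spreads the permitted curvature evenly over many independent quadratic forms. Put $z_o(\xi)=(\xi_j\xi_k)_{j<k}$, so that $\mathbb Ez_oz_o^T=I$.

**Lemma 3.** *Let $n\ge m\log^2m$. There are a quadratic map $f$ with $\|A_l\|\le s/\sqrt q$, a matrix $J$ with $p$ orthonormal rows, and a number $b>0$ such that*
$$\langle f(\xi),f(\xi')\rangle=b\,\langle Jz_o(\xi),Jz_o(\xi')\rangle,\qquad p\sim n_*,\qquad bp\sim s^2m/2 .$$
*If $n\le N$, the components of $f$ are uncorrelated.*

*Proof.* Kronecker products give Hadamard matrices of all orders $2^i12^j$. Since $\log12/\log2$ is irrational, the largest such order not exceeding $x$ is $(1-o(1))x$. Let $h$ be the largest one not exceeding $m/2$, so that $h(2h-1)\sim N$.

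Partition the edges of the complete graph on $\{1,\dots,2h\}$ into $2h-1$ perfect matchings. For a matching $\mathcal M$ and signs $\omega\in\{\pm1\}^{\mathcal M}$, define
$$f_{\mathcal M,\omega}(\xi)=\frac s{\sqrt q}\sum_{\{j,k\}\in\mathcal M}\omega_{jk}\,\xi_j\xi_k .$$
The Hessian of this form has norm $s/\sqrt q$.

Suppose that $n\le N$. For each matching, let $\omega$ run over the rows of a Hadamard matrix of order $h$. Keep $p=\min\{q,h(2h-1)\}$ of these forms, and set the remaining components of $f$ to zero. The coefficient vectors of the kept forms are orthogonal and have squared length $b=s^2h/q$. Since $p\sim q\sim n$, all the claims follow.

Suppose that $n>N$. Let $h'$ be the largest order $2^i12^j$ not exceeding $q/(2h-1)$, and note that $h'\ge h$. Let $\omega$ run over the $h'$ rows of the first $h$ columns of a Hadamard matrix of order $h'$. This gives at most $q$ forms, and we again pad with zeros. The columns are orthogonal, so the identity holds with $b=s^2h'/q$ and with $J$ selecting the $p=h(2h-1)$ edges. Finally $bp\sim s^2h\sim s^2m/2$. ∎

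**Lemma 4.** *Assume the hypotheses of Theorem 1 and $\rho\le1$. For the map of Lemma 3, $\|B\|_F^2\ge(1-o_P(1))\rho$.*

*Proof.* Let $d_i$ be the distance from $Jz_o(\xi_i)$ to the span of the other vectors $Jz_o(\xi_j)$. Given the other samples, $d_i$ is a $C\sqrt m$-Lipschitz function of $\xi_i$ with $\mathbb Ed_i^2\ge p-K+1$. Also $p-K\ge cm\log^2m$. By (F1), w.h.p. $d_i^2\ge(1-o(1))(p-K)$ for all $i$.

On this event, which belongs to $\mathcal F$, the matrix $G=FF^T$ is invertible. Its inverse satisfies $(G^{-1})_{ii}=1/(bd_i^2)\le d^{-2}$ for a deterministic number
$$d^2\sim b(p-K)\sim\tfrac12s^2m\,(1-K/n_*).$$
Hence $|(G^{-1})_{ij}|\le d^{-2}$ for all $i,j$. The space $V$ is the row space of $[X\ F]$, so the Woodbury identity gives
$$\|B\|_F^2=\operatorname{tr}\big(I-X^T(XX^T+G)^{-1}X\big)=\operatorname{tr}\big(I+X^TG^{-1}X\big)^{-1}.$$

For positive definite $S$ and symmetric $\Omega$, expanding $\|S^{-1/2}-S^{1/2}\Omega\|_F^2\ge0$ gives $\operatorname{tr}S^{-1}\ge2\operatorname{tr}\Omega-\operatorname{tr}(\Omega S\Omega)$. We take $\Omega=d^2M^{-1}$ and obtain
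$$\|B\|_F^2\ge2\operatorname{tr}\Omega-\operatorname{tr}\Omega^2-\sum_{i,j}(G^{-1})_{ij}\,\xi_i^T\Omega^2\xi_j .$$
Since $f$ is even, $G$ and $\Omega$ are $\mathcal F$-measurable. By (F3), the last sum has conditional mean at most $d^{-2}\operatorname{tr}(\Omega^2M)=\operatorname{tr}\Omega$. Its conditional variance is at most $2d^{-4}\|X\Omega^2X^T\|_F^2=2\operatorname{tr}\Omega^2$.

By Lemma 1, w.h.p. $\operatorname{tr}\Omega\sim d^2m/\ell\sim\rho$ and $\operatorname{tr}\Omega^2\le C\eta\rho^2$. Chebyshev's inequality now gives the claim. ∎

*Proof of Theorem 1.* If $\rho>1$, decrease $\kappa$ until $\rho=1$; this only shrinks the class (2.1). Since $(n-K)/m\to\infty$, Lemmas 2 and 4 give $L\ge(1-o(1))\rho$ w.h.p. for Haar distributed $U$. Some fixed $U$ has at least the average probability of this event. ∎

### 4.3. Accuracy of local PCA

Theorem 3 is proved in Appendix A.2. PCA is a total least squares fit, and we compare it with the ordinary least squares fit of $F$ on $X$, in the spirit of Golub and Van Loan [10]. By (F3), the error of the ordinary fit is about $m/\ell$ times the mean square of the normal part. Centering reduces the worst-case mean square from about $s^2m^2/4$ to about $s^2m/2$.

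### 4.4. An optimal estimator when $K$ is proportional to $N$

In this subsection we assume (3.1), $K/N\to\alpha\in(0,1)$ and $s=O(1/m)$. Fix $\epsilon\in(0,1)$, on which constants may now depend. Put
$$\lambda=\epsilon N,\qquad z(\xi)=\Big((\xi_j\xi_k)_{j<k},\ \Big(\frac{\xi_j^2-1}{\sqrt2\,\epsilon}\Big)_{j}\Big).$$
The estimator has three steps.

1. Compute the centered PCA estimate $T_0$.
2. Choose an orthonormal basis $\widehat E$ of $T_0$ that minimizes $\max_i\|\widehat E^TP_i\|_\infty$. Let $\widehat X$ and $\widehat Z$ have rows $\widehat E^TP_i$ and $z(\widehat E^TP_i)$.
3. Put $\widehat H=(\widehat Z\widehat Z^T+\lambda I)^{-1}$. Return the column space of $\mathbf P_c^T\widehat H\widehat X$, where $\mathbf P_c$ has rows $P_i-\bar P$.

Step 3 forms combinations of the samples in which the quadratic terms partly cancel. Step 2 finds the axes of the cube, so that the squares $\xi_j^2$ can be weighted differently from the mixed products.

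The loss of this estimator does not depend on $U$, so we take $U=I$. Let $Z$ have rows $z(\xi_i)$ and put $H=(ZZ^T+\lambda I)^{-1}$. Define $Q$ by
$$(Qz(\xi))_l=\tfrac12(\xi^TA_l\xi-\operatorname{tr}A_l).$$
Write $Q=Q_o+Q_d$, where $Q_o$ acts on the mixed products and $Q_d$ on the squares. Then
$$\|Q_o\|_F^2\le s^2m/2,\qquad\|Q_d\|_F^2\le\epsilon^2s^2m/2. \tag{4.1}$$
Let $X_c$ and $F_c$ be $X$ and $F$ with their column means removed. The next lemma shows that the estimated coordinates are as good as the true ones.

**Lemma 5.** *There is an orthogonal matrix $O$ such that $X'=\widehat XO^T$ satisfies*
$$\|X_c^T\widehat HX'-X^THX\|=o_P(1),\qquad\|F_c^T\widehat HX'-QZ^THX\|_F=o_P(s).$$

**Lemma 6.** *Let $t$ be the positive root of $t(1-\alpha+\epsilon+\epsilon t)=\alpha$. Then*
$$\|X^THX-tI\|=o_P(1),\qquad\|QZ^THX\|_F\le s\big(\sqrt t+\sqrt\epsilon+o_P(1)\big).$$

The proofs are in Appendices A.3 and A.4.

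*Proof of Theorem 2.* The width assumptions imply $\rho\to0$, so Theorem 1 gives the lower bound. For the upper bound, pass to a subsequence along which $K/N\to\alpha\in[0,1)$. If $\alpha=0$, apply Theorem 3(i).

If $\alpha>0$, use the estimator above. W.h.p. its output is the graph of the linear map $F_c^T\widehat HX'(X_c^T\widehat HX')^{-1}$. The loss of a graph is at most the squared Frobenius norm of the map. Lemmas 5 and 6 therefore give
$$\sqrt L\le s\,\big(\sqrt t+\sqrt\epsilon+o_P(1)\big)/t .$$
As $\epsilon\to0$ we have $t\to\alpha/(1-\alpha)$. Thus $\limsup\tau_*^2/s^2\le(1-\alpha)/\alpha$, which matches (3.2). Both bounds hold w.h.p., so the confidence level is immaterial. ∎

## 5. Discussion

At $\nu\asymp\nu_0$, the guarantee of [1] corresponds to a squared error of order $s^2m^4\log n/K$. The leading noiseless term of the bound in [5], for sampling in a ball, has worst-case order $s^2m^4/K$. For $2m\le K\le N/2$, Theorem 2 shows that the optimal order in the model of [1] is $s^2m^2/K$.

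The quantity $\|B\|_F^2$ is a residual after projection onto the span of random vectors. Dereziński, Liang, Liao and Mahoney [11] give precise expressions for such residuals under subgaussian assumptions. Our quadratic features are not uniformly subgaussian, and the sign symmetry (F3) takes the place of that assumption. The leave-one-out calculation in Lemma 6 is standard in the analysis of kernel ridge regression; see Misiakiewicz and Saeed [12].

The lower bound is a property of random sampling. If the sample locations can be chosen, the $2m$ points $x=\pm\nu e_j$ determine the tangent space of a quadratic embedding exactly, by taking differences.

## 6. Concluding Remarks

Formula (3.2) gives the limit of possible improvement on [1] for large $m$ and $n\ge N$, in the ranges of width and sample size stated in Theorem 2. Three questions remain open here.

* We do not determine the minimax error in small codimension, where the samples span the ambient space and Lemma 2 gives nothing.
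* For $K\ge(1-o(1))N$, monotonicity gives $\tau_*^2=o(s^2)$ under the other assumptions of Theorem 2, but we do not find the rate.
* Step 2 in Section 4.4 is a nonconvex problem. We do not claim that the optimal constant for $K\asymp N$ can be reached in polynomial time.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Rudelson and Vershynin [13, Theorem 1.1] prove that, for all $u>0$,
$$\mathbb P\big(\sigma_{\min}(X)\le u(\sqrt K-\sqrt{m-1})\big)\le(Cu)^{K-m+1}+e^{-cK}.$$
Apply this, with a small constant $u$, to $X$ and to each matrix obtained by deleting one row. Put $M_i=M-\xi_i\xi_i^T$. Since $\ell\ge\log^2m$, a union bound shows that w.h.p. $\|M^{-1}\|$ and all $\|M_i^{-1}\|$ are at most $CK/\ell^2$.

The number $(M^{-1})_{jj}^{-1/2}$ is the distance from the $j$th column of $X$ to the span of the other columns. This span almost surely has codimension $\ell+1$. By (F1), all these distances equal $\sqrt{\ell+1}+O(\sqrt{\log m})$ w.h.p. Hence $\operatorname{tr}M^{-1}\sim m/\ell$.

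For $k=1,2$, interlacing gives $0\le\operatorname{tr}M_i^{-k}-\operatorname{tr}M^{-k}\le\|M_i^{-1}\|^k$. Applying (F1) conditionally on $M_i$, we get w.h.p.
$$(\xi_i^TM_i^{-k}\xi_i)^{1/2}=(\operatorname{tr}M^{-k})^{1/2}+O\big((K/\ell^2)^{k/2}\sqrt{\log m}\big).$$
For $k=1$, the relation $\eta\log m\to0$ gives $1+\xi_i^TM_i^{-1}\xi_i\sim K/\ell$. The reciprocal of this number is $1-\xi_i^TM^{-1}\xi_i$.

Finally, $w_i=M_i^{-1}\xi_i/(1+\xi_i^TM_i^{-1}\xi_i)$. The case $k=2$ therefore gives
$$|w_i|=(1+o(1))\frac\ell K(\operatorname{tr}M^{-2})^{1/2}+o\Big(\sqrt{\frac m{K\ell}}\Big).$$
The main term does not depend on $i$, and $\sum_i|w_i|^2=\operatorname{tr}M^{-1}\sim m/\ell$. The last claim follows. ∎

### A.2. Proof of Theorem 3

We may take $U=I$.

**Part (i).** Define the even, centered vector $y(\xi)$ by $y_l(\xi)=\frac12(\xi^TA_l\xi-\operatorname{tr}A_l)$. Let $Y$ have rows $y_i=y(\xi_i)$. Since $\operatorname{Var}(\xi_j^2)=4/5$,
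$$v:=\mathbb E|y|^2=\sum_l\Big(\sum_{j<k}(A_l)_{jk}^2+\frac15\sum_j(A_l)_{jj}^2\Big)\le v_*:=\frac{s^2m}2 .$$

Write the least squares decomposition $F_c=X_c\Theta+F_\perp$, with $X_c^TF_\perp=0$. Both $\Theta$ and $F_\perp$ are linear in $F$ and are unchanged when a constant row is added to $F$. We can therefore treat $Y$ and the remainder $r$ separately.

*The design.* Let $\Pi=I-XM^{-1}X^T$, a projection of rank $\ell$. By (F3), $|\Pi\mathbf 1|^2$ has conditional mean $\ell$ and conditional variance at most $2\ell$. Also $|W^T\mathbf 1|^2$ has conditional mean $\operatorname{tr}M^{-1}$. So
$$|\Pi\mathbf 1|^2=(1+o_P(1))\ell,\qquad|W^T\mathbf 1|^2=O_P(m/\ell).$$
The Sherman–Morrison formula and Lemma 1 give
$$\|(X_c^TX_c)^{-1}\|=\big\|M^{-1}+W^T\mathbf 1\mathbf 1^TW/|\Pi\mathbf 1|^2\big\|=O_P(K/\ell^2). \tag{A.1}$$

*The quadratic part.* The slope fitted to $Y$ is $W^T(Y-\mathbf 1a^T)$, where $a=Y^T\Pi\mathbf 1/|\Pi\mathbf 1|^2$ is the intercept. By (F2), (F3) and Lemma 1, $\|W^TY\|_F^2$ has conditional mean
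$$\sum_i|w_i|^2|y_i|^2=(v+o_P(v_*))\,m/\ell .$$
Its conditional variance is at most
$$2\sum_{i,j}\langle w_i,w_j\rangle^2|y_i|^2|y_j|^2\le2\|W\|^2\sum_i|w_i|^2|y_i|^4=O_P(\eta)\,(v_*m/\ell)^2 .$$
Hence $\|W^TY\|_F^2=(v+o_P(v_*))m/\ell$.

To bound the intercept, write
$$Y^T\Pi\mathbf 1=\sum_i\Pi_{ii}y_i+\sum_{i<j}\Pi_{ij}(y_i+y_j).$$
Since $\Pi_{ii}\sim\ell/K$ uniformly and $\mathbb Ey=0$, the first sum is $o_P(\ell\sqrt{v_*})$. The second has conditional second moment at most $2\sum_i\Pi_{ii}|y_i|^2=O_P(\ell v_*)$. Thus $|a|=o_P(\sqrt{v_*})$, and the term $W^T\mathbf 1a^T$ is $o_P(\sqrt{v_*m/\ell})$.

The squared residual of the fit is at most $\|\Pi Y\|_F^2$. This has conditional mean $\sum_i\Pi_{ii}|y_i|^2=O_P(\ell v_*)$.

*The remainder.* The matrix with rows $r(\xi_i)$ has squared Frobenius norm at most $9s^2K/m=o(\ell v_*)$. By (A.1), its contribution to $\Theta$ has squared norm $O_P(s^2K^2/(m\ell^2))$. This is $O_P(\eta K/m^2)$ times $v_*m/\ell$, so it is negligible. Altogether,
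$$\|\Theta\|_F^2=(v+o_P(v_*))\,m/\ell,\qquad\|F_\perp\|_F^2=O_P(\ell v_*). \tag{A.2}$$

*Comparison with PCA.* Put $\Gamma=[I\ \ \Theta]^T$, and let $T_1$ be its column space. The centered scatter matrix is
$$\Gamma X_c^TX_c\Gamma^T+\Delta,\qquad\Delta=\operatorname{diag}(0,F_\perp^TF_\perp).$$
The first term has range $T_1$, and its nonzero eigenvalues are at least $\mu=\lambda_{\min}(X_c^TX_c)$. The $(m+1)$st eigenvalue of the sum is at most $\|\Delta\|$. By (A.1) and (A.2), $\|\Delta\|/\mu=O_P(s^2mK/\ell)=o_P(1)$.

An orthonormal basis $E_1$ of $T_1$ satisfies $\|\Delta E_1\|_F\le\|\Delta\|\,\|\Theta\|_F$. The $\sin\theta$ theorem [14] gives
$$\|(I-\Pi_{\widehat T})E_1\|_F\le\frac{\|\Delta E_1\|_F}{\mu-\|\Delta\|}=o_P(1)\,\|\Theta\|_F .$$
Since $v_*m/\ell\le s^2mK/\ell\to0$, the loss of $T_1$ is $(1+o_P(1))\|\Theta\|_F^2$. The triangle inequality for projection matrices now yields $L=(v+o_P(v_*))m/\ell$.

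This proves the upper bound. The embedding with all $f_l=(s/\sqrt q)\sum_{j\le m/2}\xi_{2j-1}\xi_{2j}$ has $v\sim v_*$, so it gives equality.

**Part (ii).** The samples lie in an $(m+1)$-dimensional space, in which they have coordinates $(\xi_i,u_i)$ with $u_i=s|\xi_i|^2/2$. By (F1), w.h.p. $u_i\sim sm/2$ uniformly in $i$.

The normal to $\widehat T$ in this space is a bottom eigenvector of $[X\ u]^T[X\ u]$. By interlacing, its eigenvalue $\mu$ lies in $[0,\lambda_{\min}(M)]$. If its last coordinate is zero, then $\angle=\pi/2$ and there is nothing to prove. Otherwise write it as $(-\theta,1)$. The eigenvector equation gives $(I-\mu M^{-1})\theta=W^Tu$, so
$$\tan\angle=|\theta|\ge|W^Tu| .$$
By (F3) and Lemma 1, $|W^Tu|^2$ has conditional mean $(1+o_P(1))s^2m^3/(4\ell)$. Its conditional variance is at most $2\max_iu_i^4\operatorname{tr}M^{-2}$, which is $O_P(\eta)$ times the squared mean. ∎

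### A.3. Proof of Lemma 5

We first show that a direction in which the cube looks narrow must be close to an axis.

**Lemma 7.** *There is an absolute constant $c>0$ with the following property. For every unit vector $o$, with $r=(1-\|o\|_\infty^2)^{1/2}$,*
$$\mathbb P\big(\langle o,\xi\rangle>\sqrt3+cr\big)\ge cr .$$

*Proof.* Assume that $o_1=\|o\|_\infty$ and $r>0$.

Suppose first that $r\le1/14$. The event $\xi_1\ge\sqrt3-r/8$ has probability $r/(16\sqrt3)$. On this event $o_1\xi_1\ge\sqrt3-r/4$, because $o_1\ge1-r^2$. The independent variable $r^{-1}\sum_{j\ge2}o_j\xi_j$ is symmetric, with variance one and fourth moment at most three. By the Paley–Zygmund inequality it is at least $1/2$ with probability at least $3/32$. When both events occur, $\langle o,\xi\rangle\ge\sqrt3+r/4$.

Suppose now that $r>1/14$. The variable $\langle o,\xi\rangle$ is symmetric and log-concave, hence unimodal. By Khintchine's representation of unimodal laws, it is distributed as $V\xi_1$ for an independent $V\ge0$. Comparing moments gives $\mathbb EV^2=1$, $\mathbb EV^8\le C$ and
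$$\mathbb EV^4=\tfrac59\Big(3-\tfrac65\sum_jo_j^4\Big)\ge1+\tfrac23r^2 .$$
So $V^2-1$ has mean zero, variance bounded below, and bounded fourth moment. Hölder's inequality bounds $\mathbb E(V^2-1)_+=\frac12\mathbb E|V^2-1|$ from below. The Paley–Zygmund inequality then gives $\mathbb P(V\ge1+c')\ge c'$ for an absolute $c'>0$. The claim follows by requiring $\xi_1$ to be close to $\sqrt3$. ∎

*The coordinates.* By Theorem 3(i), w.h.p. $T_0$ has an orthonormal basis
$$E_*=[I\ \ \Theta_0]^T(I+\Theta_0\Theta_0^T)^{-1/2},\qquad\|\Theta_0\|_F=O_P(s).$$
Put $\xi_i'=E_*^TP_i$. Since $|f|\le Csm$ on the cube and $s=O(1/m)$,
$$\delta:=\max_i|\xi_i'-\xi_i|\le\|\Theta_0\|^2\sqrt{3m}+Csm\|\Theta_0\|=O_P(1/m).$$
Write $\widehat E=E_*O$, where $O$ is orthogonal with columns $o_j$. Then $X'=\widehat XO^T$ has rows $\xi'_i$.

*The axes.* Comparing $\widehat E$ with the competitor $E_*$ in Step 2 shows that $|\langle o_j,\xi_i\rangle|\le\sqrt3+2\delta$ for all $i,j$. By the ε-net theorem [15], w.h.p. every half-space of probability at least $Cm\log K/K$ contains a sample. Hence each half-space $\{\xi:\langle o_j,\xi\rangle>\sqrt3+2\delta\}$ has probability $O(\log m/m)$.

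By Lemma 7, all the $o_j$ are within $O_P(\log m/m)$ of signed coordinate vectors. By orthogonality, these lie on distinct axes. Permuting the columns of $\widehat E$ or changing their signs does not affect $\widehat H$, $X'$ or the output. We may therefore assume
$$\max_j|o_j-e_j|=O_P(\log m/m). \tag{A.3}$$

*The kernel.* Identify the feature space with the symmetric matrices, and put $\Phi(\xi)=(\xi\xi^T-I)/\sqrt2$. Let $\mathcal D_O$ be the orthogonal projection onto the span of the matrices $o_jo_j^T$, and put $\Lambda_O=I+(\epsilon^{-1}-1)\mathcal D_O$. Then $z(\xi)=\Lambda_I\Phi(\xi)$. Moreover $\widehat Z\widehat Z^T=Z'Z'^T$, where $Z'$ has rows $\Lambda_O\Phi(\xi_i')$.

For every vector $a$,
$$\|O\operatorname{diag}(a)O^T-\operatorname{diag}(a)\|_F\le2|a|\max_j|o_j-e_j| .$$
So (A.3) gives $\|\Lambda_O-\Lambda_I\|=O_P(\log m/m)$.

Let $\boldsymbol\Phi$ and $\boldsymbol\Phi'$ have rows $\Phi(\xi_i)$ and $\Phi(\xi_i')$. For $u\in\mathbb R^K$,
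$$\sum_iu_i(\xi_i'\xi_i'^T-\xi_i\xi_i^T)=X'^T\operatorname{diag}(u)(X'-X)+(X'-X)^T\operatorname{diag}(u)X .$$
Hence $\|\boldsymbol\Phi'-\boldsymbol\Phi\|\le(\|X\|+\|X'\|)\delta$. We have $\|X\|=O_P(\sqrt K)$ by [8, Theorem 4.6.1], and $\|X'-X\|\le\sqrt K\delta$. Now use
$$Z'-Z=(\boldsymbol\Phi'-\boldsymbol\Phi)\Lambda_O+Z\Lambda_I^{-1}(\Lambda_O-\Lambda_I),$$
together with $\|H^{1/2}Z\|\le1$ and $\|H^{1/2}\|\le\lambda^{-1/2}=O(1/m)$. This gives $\|H^{1/2}(Z'-Z)\|=O_P(\log m/m)$, and therefore
$$\widehat H=H^{1/2}(I+\mathcal E)H^{1/2},\qquad\|\mathcal E\|=O_P(\log m/m). \tag{A.4}$$

*Conclusion.* The same estimates, with $|K^{-1}\sum_i\xi_i|=O_P(m^{-1/2})$, give
$$\|H^{1/2}X\|=O_P(1),\qquad\|H^{1/2}(X'-X)\|=O_P(1/m),\qquad\|H^{1/2}(X_c-X)\|=O_P(m^{-1/2}).$$
The difference $F_c-ZQ^T$ consists of the centered remainder and the repeated sample mean of the $y_i$. Each has Frobenius norm $O_P(s\sqrt m)$. With (4.1), we obtain
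$$\|H^{1/2}(F_c-ZQ^T)\|_F=O_P(s/\sqrt m),\qquad\|H^{1/2}ZQ^T\|_F\le s\sqrt m .$$
Insert these bounds and (A.4) into the two products in the lemma. The errors are $O_P(m^{-1/2})$ and $O_P(s\log m/\sqrt m)$ respectively. ∎

### A.4. Proof of Lemma 6

The matrices $Z$ and $H$ are $\mathcal F$-measurable.

*The trace of $H$.* Let $z_i=z(\xi_i)$, and let $Z_i$ be $Z$ without its $i$th row. The Schur complement formula gives
$$1/H_{ii}=\lambda+z_i^TB_iz_i,\qquad B_i=\lambda(Z_i^TZ_i+\lambda I)^{-1},\qquad0\preceq B_i\preceq I .$$
The map $z$ is $C\sqrt m$-Lipschitz. The matrix $\mathbb Ezz^T$ differs from $I$ only in $m$ bounded diagonal entries. By (F1), w.h.p. $z_i^TB_iz_i=\operatorname{tr}B_i+o(m^2)$ for all $i$.

Interlacing gives $\operatorname{tr}B_i=N-m-K+\lambda\operatorname{tr}H+O(1)$. Thus, uniformly in $i$,
$$1/H_{ii}=N\big(1-\alpha+\epsilon+\epsilon\operatorname{tr}H+o(1)\big).$$
Summing the $H_{ii}$ shows that $\operatorname{tr}H\to t$ in probability, and that w.h.p. $H_{ii}\sim t/K$ uniformly. Since $\operatorname{tr}H\le K/\lambda$ is bounded, also $\mathbb E\operatorname{tr}H\to t$.

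*The first claim.* We have $\|M/K-I\|=o_P(1)$ by [8, Theorem 4.6.1]. So the diagonal part $\sum_iH_{ii}\xi_i\xi_i^T$ equals $tI+o_P(1)$ in operator norm.

For the off-diagonal part, condition on $\mathcal F$ and fix a representative $\xi_i$ of each pair $\pm\xi_i$. By decoupling [16, Theorem 3.1.1],
$$\mathbb E\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_jH_{ij}\xi_i\xi_j^T\Big\|\le C\,\mathbb E\Big\|\sum_i\varepsilon_i\xi_iu_i^T\Big\|,\qquad u_i=\sum_{j\ne i}\varepsilon_j'H_{ij}\xi_j ,$$
where the $\varepsilon_j'$ are new independent signs. For fixed $m\times m$ matrices $C_i$, the matrix Rademacher inequality [17] states that
$$\mathbb E\Big\|\sum_i\varepsilon_iC_i\Big\|\le C\sqrt{\log m}\ \max\Big\{\Big\|\sum_iC_iC_i^T\Big\|,\Big\|\sum_iC_i^TC_i\Big\|\Big\}^{1/2}.$$

Take $C_i=\xi_iu_i^T$. The off-diagonal part of $H$ has norm at most $1/\lambda$, so the second norm in the maximum is at most $3m\|X\|^2/\lambda^2$. The first is at most $\|X\|^2\max_i|u_i|^2$. We have $\mathbb E|u_i|^2\le3m/\lambda^2$, and norms of Rademacher sums are subgaussian. Hence $\mathbb E\max_i|u_i|^2\le Cm\log m/\lambda^2$. The off-diagonal part is therefore $O_P(\log m/\sqrt m)$, which proves the first claim.

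*The second claim.* Let $b_i$ be the rows of $\mathbf B=HZQ^T$. By (F3), $\|X^T\mathbf B\|_F^2$ has conditional mean $\sum_i|\xi_i|^2|b_i|^2$. Its conditional variance is at most $2\max_{i\ne j}\langle\xi_i,\xi_j\rangle^2\|\mathbf B\|_F^4$. W.h.p. $|\xi_i|^2\sim m$ uniformly, and the maximum is $O(m\log m)$. Thus
$$\|QZ^THX\|_F^2=(1+o_P(1))\,m\|HZQ^T\|_F^2. \tag{A.5}$$
Since $\|HZ\|^2\le1/(4\lambda)$, (4.1) gives
$$m\|HZQ_d^T\|_F^2\le\epsilon s^2. \tag{A.6}$$

To treat $Q_o$, define for $x\ge0$
$$\varphi(x)=\frac2{x+\lambda}-\frac1{x+\lambda/2}=\frac{x}{(x+\lambda)(x+\lambda/2)} .$$
Then $\varphi(0)=0$ and $x/(x+\lambda)^2\le\varphi(x)\le1/(x+\lambda)$. Consequently
$$\|HZQ_o^T\|_F^2\le\psi:=\operatorname{tr}\big(Q_o\,\varphi(Z^TZ)\,Q_o^T\big),\qquad\operatorname{tr}\varphi(Z^TZ)\le\operatorname{tr}H .$$

Consider the block of $\mathbb E\varphi(Z^TZ)$ indexed by the mixed products. It is diagonal, because the law of $\xi$ is invariant under sign changes of coordinates. Its diagonal entries are equal, by invariance under permutations. With (4.1), this gives
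$$m\,\mathbb E\psi\le m\|Q_o\|_F^2\,\mathbb E\operatorname{tr}H\Big/\binom m2\le(t+o(1))s^2 .$$

By the Sherman–Morrison formula, deleting sample $i$ changes $\psi$ by at most
$$2\,|Q_o(Z_i^TZ_i+\lambda I)^{-1}z_i|^2+|Q_o(Z_i^TZ_i+\tfrac\lambda2I)^{-1}z_i|^2 .$$
By (F2), the second moment of this expression is at most $C\|Q_o\|_F^4/\lambda^4$. The Efron–Stein inequality gives
$$\operatorname{Var}(m\psi)\le Cm^2K\|Q_o\|_F^4/\lambda^4=O(s^4/m^2).$$
Hence $m\|HZQ_o^T\|_F^2\le(t+o_P(1))s^2$. Combining this with (A.5), (A.6) and the triangle inequality proves the second claim. ∎
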